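\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.4cm]{geometry}
\allowdisplaybreaks
\newcommand{\vt}{\vartheta}
\newcommand{\ve}{\varepsilon}
\newcommand{\ee}{{\rm e}}
\newcommand{\dd}{{\rm d}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\UF}{$({\rm U}_F)$}
\newcommand{\UB}{$({\rm U}_B)$}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title[Unimodality with overdispersed input]{Unimodality in an infinite-server system\\ with overdispersed input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This note considers an infinite-server system whose Poisson input is driven by an increasing L\'evy process. We ask for which service-time distributions (with finite mean) the steady-state number of jobs is unimodal, whatever the L\'evy process. If the service time has moments of all orders, this holds precisely when the failure rate is non-increasing. Power-law tails give a different answer: if the failure rate decays at least as a power of the survival function, and never rises by more than a sufficiently small factor, then it holds precisely when the density is non-increasing. The first result rests on a converse to the unimodality theorem for self-decomposable distributions on the half-line, the second on an extension of that theorem beyond the self-decomposable class.

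\vspace{2mm}\noindent
{\sc AMS Subject Classification.} Primary: 60K25; 60E07. Secondary: 60G51.

\vspace{2mm}\noindent
{\sc Keywords.} Infinite-server systems $\circ$ Overdispersion $\circ$ Unimodality $\circ$ Failure rate $\circ$ Self-decomposability.
\end{abstract}

\maketitle

\section{Introduction}
With Poisson arrivals, the number of jobs in an infinite-server system is Poisson distributed, so it has a single peak however the service times are distributed. Arrival streams in service systems tend to be overdispersed, though, which can be modeled by periodically resampling the arrival rate \cite{HLM}. Heemskerk and Mandjes \cite{HM} replace the cumulative arrival rate by an increasing L\'evy process $B(\cdot)$. The number of jobs at time $t$ is then distributed as
\begin{equation}\label{model}
N(t):=A\left(\int_0^t\bar F(s)\,\dd B(s)\right),
\end{equation}
with $A(\cdot)$ a unit-rate Poisson process and $\bar F(\cdot)$ the tail of the service-time distribution.

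Work on these models has concentrated on scaling limits, such as diffusion limits \cite{HLM} and exact tail asymptotics \cite{HKM,HM}. Such results leave open the shape of the distribution in a system of given size. Staffing rules describe that distribution by one typical value and a safety margin, but bursts of arrivals may well create several peaks. As $\bar F(\cdot)$ and $B(\cdot)$ play almost symmetric roles in (\ref{model}), there are two natural questions. Which service-time distributions make the steady-state number of jobs unimodal for \emph{every} input? And which inputs make the number of jobs unimodal for \emph{every} service-time distribution?

The theory of infinite divisibility provides a sufficient and a necessary condition. Self-decomposable distributions are unimodal, as shown by Wolfe \cite{W1} on the half-line, by Yamazato \cite{Y} in general, and by Steutel and van Harn \cite{SvH} on the integers. This readily implies that a non-increasing failure rate is sufficient. Conversely, a L\'evy process that is unimodal at all times has a unimodal L\'evy measure \cite{W2}, which implies that a non-increasing service-time density is necessary. For symmetric L\'evy processes this necessary condition is also sufficient \cite[Section 54]{S}. For increasing ones it is not \cite{W2}, while Watanabe \cite{Wa1,Wa2} showed that self-decomposability is not necessary for unimodality at all times. We are not aware of earlier work that locates the answer to our questions between these two conditions.

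Our contribution is to do so in two regimes, which turn out to give opposite answers.
\begin{itemize}
\item[$\circ$] If the service time has moments of all orders, then the sufficient condition is exact. Any rise of the failure rate, however small, produces a second peak for some compound Poisson input (Thm.\ \ref{T1}).
\item[$\circ$] If the failure rate decays at least as a power of $\bar F(\cdot)$, and never rises by more than a sufficiently small factor, then the necessary condition is exact (Thm.\ \ref{T2}).
\end{itemize}
Both theorems also answer the second question, under corresponding assumptions on the jumps of $B(\cdot)$. In addition they yield two statements on increasing L\'evy processes. Such a process is self-decomposable if and only if it is unimodal at all times after adding any independent Gamma variable. And if its L\'evy density is within a factor sufficiently close to $1$ of a stable or tempered stable one, then it is unimodal at all times if and only if that density is non-increasing. We do not obtain a characterization outside the two regimes, and the admissible factor in the second regime is not explicit.

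The dichotomy can be understood as follows. With light-tailed service times, an input can be tuned so that the distribution of the number of jobs is almost flat over a long range, and on such a plateau each rise of the failure rate becomes visible. A power-law tail prevents plateaus from forming. Thus the tail of the service times, which hardly affects the finite-horizon approximations in \cite{HM}, is decisive here.

Section \ref{NP} contains notation and preliminaries. Sections \ref{LR} and \ref{PR} treat the light-tailed and the power-law regime, and Section \ref{EX} gives examples.

\section{Notation and preliminaries}\label{NP}
An \emph{input} is an increasing L\'evy process $B(\cdot)$, independent of $A(\cdot)$, whose moment generating function is finite near the origin. It may have a drift, and its L\'evy measure is denoted by $\Pi$. Service times have a distribution function $F(\cdot)$ with finite positive mean; an atom at $0$ is allowed. Besides the steady-state variable $N(\infty)$ we consider the scaled variable of \cite{HM},
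\[
N_{\varphi,\psi}:=A\left(\psi\int_0^\varphi\bar F(s/\varphi)\,\dd B(s)\right),\qquad\varphi,\psi>0.
\]
The two properties under study are the following.
\begin{itemize}
\item[\UF] For the given $F(\cdot)$, the variable $N(\infty)$ is unimodal for every input.
\item[\UB] For the given input, $N_{\varphi,\psi}$ is unimodal for every $F(\cdot)$ and all $\varphi,\psi>0$.
\end{itemize}
A distribution $(p_j)_{j\geqslant0}$ is unimodal if there are no $1\leqslant i<j$ with $p_i<p_{i-1}$ and $p_j>p_{j-1}$. A distribution on ${\mathbb R}$ is unimodal if its distribution function is convex to the left of some point and concave to the right of it. Both notions are preserved under weak limits.

Unless stated otherwise, a L\'evy measure $\nu$ lives on $(0,\infty)$ and integrates $\min\{1,x\}$. We let $X_\nu$ satisfy $\log\EE\,\ee^{-\vt X_\nu}=\int(\ee^{-\vt x}-1)\,\nu(\dd x)$. If $\nu$ has a density, we denote it by $\nu(x)$ and put $k(x):=x\nu(x)$. We call $\nu$ \emph{monotone} if $\nu(\cdot)$ can be taken non-increasing, and \emph{of class $L$} if $k(\cdot)$ can be taken non-increasing; the latter means that $X_\nu$ is self-decomposable.

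Let $\sigma\circledast\nu$ be the image of $\sigma\times\nu$ under multiplication, and write $\nu_y:=\delta_y\circledast\nu$. If $\nu$ has a density, then the function $k(\cdot)$ of $\sigma\circledast\nu$ is
\begin{equation}\label{mix}
x\mapsto\int k(x/y)\,\sigma(\dd y).
\end{equation}
Hence $\sigma\circledast\nu$ is monotone (of class $L$) whenever $\nu$ is.

Let $\rho$ be the image under $\bar F(\cdot)$ of Lebesgue measure on $\{s\geqslant0:\bar F(s)>0\}$. Then $N(\infty)$ is distributed as $A(c+X_{\Pi\circledast\rho})$, where the constant $c\geqslant0$ stems from the drift. The same holds for $N_{\varphi,\psi}$, with $\rho$ built from $\psi\bar F(\cdot/\varphi)$ on $[0,\varphi)$. The tail of $\rho$ is the generalized inverse of $\bar F(\cdot)$, and inversion preserves convexity of decreasing functions. This gives the following dictionary.
\begin{itemize}
\item[$\circ$] $\rho$ is monotone if and only if $F(\cdot)$ has a non-increasing density on $(0,\infty)$.
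\item[$\circ$] $\rho$ is of class $L$ if and only if $\bar F(\cdot)$ is positive and log-convex, that is, the failure rate is non-increasing. As usual, we then call $F(\cdot)$ DFR.
\item[$\circ$] If $F(\cdot)$ has a positive density on $(0,\infty)$, with failure rate $h(\cdot):=F'(\cdot)/\bar F(\cdot)$, then $\rho$ has $k(\bar F(s))=1/h(s)$, and $k(x)=0$ for $x\geqslant\bar F(0)$.
\end{itemize}

We need three elementary lemmas. The first is known, see \cite{Ho,Wa2}; we include the short proof.

\begin{lemma}\label{L1}
A random variable $X\geqslant0$, independent of $A(\cdot)$, is unimodal if and only if $A(\psi X)$ is unimodal for all $\psi>0$.
\end{lemma}
\begin{proof}
Let $X$ be unimodal. By scaling and approximation we may take $\psi=1$ and assume a smooth density $f(\cdot)$ with compact support in $(0,\infty)$ and mode $a$. The probabilities $p_j$ of $A(X)$ satisfy
\[
j!\,a^{-j}(p_j-p_{j-1})=\int f'(x)\,\ee^{-x}(x/a)^j\,\dd x,
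\]
which is non-increasing in $j$ because $f'(x)(x-a)\leqslant0$. Conversely, with $U$ an independent uniform variable on $[0,1]$, the variables $(A(\psi X)+U)/\psi$ are unimodal and converge to $X$.
\end{proof}

Yamazato's theorem \cite{Y} states that every self-decomposable distribution on ${\mathbb R}$ is unimodal. Together with (\ref{mix}) and Lemma \ref{L1} it yields
\begin{equation}\label{suff}
F(\cdot)\mbox{ is DFR}\ \Longrightarrow\ ({\rm U}_F),\qquad\quad\Pi\mbox{ is of class }L\ \Longrightarrow\ ({\rm U}_B).
\end{equation}
For the converse direction we use that the probabilities $p_j$ of $A(X_\nu)$ satisfy
\begin{equation}\label{pgf}
\sum_{j\geqslant0}p_jz^j=p_0\exp\Bigg(\sum_{j\geqslant1}\lambda_j(\nu)\frac{z^j}{j}\Bigg),\qquad\lambda_j(\nu):=\int\frac{x^j\ee^{-x}}{(j-1)!}\,\nu(\dd x).
\end{equation}

\begin{lemma}\label{L2}
If $\lambda_j(\nu_y)/j$ is non-increasing in $j$ for all $y>0$, then $\nu$ is monotone. If $\lambda_j(\nu_y)$ is non-increasing in $j$ for all $y>0$, then $\nu$ is of class $L$.
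\end{lemma}
\begin{proof}
For continuous $\chi(\cdot)$ with compact support in $(0,\infty)$, as $y\to\infty$,
\[
\sum_{j\geqslant1}\chi(j/y)\frac{\lambda_j(\nu_y)}{j}=\int\EE\,\chi\big(A(xy)/y\big)\,\nu(\dd x)\to\int\chi(x)\,\nu(\dd x);
\]
by Markov's inequality the integrand is $O(\min\{1,x\})$, uniformly in $y$. So, with $j=\lceil xy\rceil$, the measures with densities $y\lambda_j(\nu_y)/j$ and $\lambda_j(\nu_y)$ converge vaguely to $\nu(\dd x)$ and $x\,\nu(\dd x)$. Having a non-increasing density is preserved under vague limits.
\end{proof}

Call $\nu$ \emph{universal} if $A(X_{\sigma\circledast\nu})$ is unimodal for every finitely supported measure $\sigma$ on $(0,\infty)$. The last part of the next lemma is Wolfe's necessary condition \cite{W2}.

\begin{lemma}\label{L3}
Property \UF\ implies that $\rho$ is universal, and \UB\ implies that $\Pi$ is universal. If $A(X_{t\nu_y})$ is unimodal for all $t,y>0$, in particular if $\nu$ is universal, then $\nu$ is monotone.
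\end{lemma}
\begin{proof}
For the first claim take $B(\cdot)$ compound Poisson with L\'evy measure $\sigma$.

For the second, let $\sigma=\sum_it_i\delta_{y_i}$, $\varphi=\sum_it_i$ and $\psi=\max_iy_i$. Let $\bar F(\cdot)$ be the non-increasing step function that equals $y_i/\psi$ on an interval of length $t_i/\varphi$ and vanishes from $1$ on. Then $N_{\varphi,y\psi}$ is distributed as $A(y(c+X_{\sigma\circledast\Pi}))$ for all $y>0$. By Lemma \ref{L1}, $X_{\sigma\circledast\Pi}$ is unimodal, and hence so is $A(X_{\sigma\circledast\Pi})$.

Finally, for $A(X_{t\nu_y})$ we have $p_j/p_0=t\lambda_j(\nu_y)/j+O(t^2)$ for each $j\geqslant1$, as $t\downarrow0$. So $p_1<p_0$ for small $t$, and unimodality forces $\lambda_j(\nu_y)/j$ to be non-increasing. Now apply Lemma \ref{L2}.
\end{proof}

\section{Light-tailed regime}\label{LR}
In this section we show that a universal L\'evy measure $\nu\ne0$ is of class $L$, under the following assumption.

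\begin{assumption}\label{A1}
For all $\delta\in(0,1)$ we have $\int x^\delta\,\nu(\dd x)<\infty$.
\end{assumption}

For $\nu=\rho$ the integral equals $\int_0^\infty\bar F(s)^\delta\,\dd s$, so the assumption says that the service time has moments of all orders. For $\nu=\Pi$ it restricts the small jumps only, and it covers compound Poisson and Gamma inputs. The argument has two steps.
\begin{itemize}
\item[$\circ$] By (\ref{pgf}), the sequence $\lambda_j\equiv1$ corresponds to a flat sequence $(p_j)$. We first show that it can be approximated.
\item[$\circ$] We then perturb the flat sequence, and find that to first order the sign of $p_j-p_{j-1}$ is that of $\lambda_j-1$.
\end{itemize}

\subsection{Construction of a plateau}
The sequences $\lambda(\sigma\circledast\nu)$, with $\sigma$ finitely supported, form a convex cone. Let ${\mathcal C}$ be its closure under coordinatewise convergence. The functions $y\mapsto\lambda_j(\nu_y)$ are continuous and non-negative. Passing to the limit in Riemann sums, we see that for $\delta\in(0,1)$ the cone ${\mathcal C}$ contains the sequence
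\[
\int_0^\infty\lambda_j(\nu_y)\,y^{-1-\delta}\,\dd y=\frac{\Gamma(j-\delta)}{\Gamma(j)}\int x^\delta\,\nu(\dd x),\qquad j\geqslant1.
\]
The last integral is finite and positive, so $(\Gamma(j-\delta)/\Gamma(j))_{j\geqslant1}\in{\mathcal C}$. Letting $\delta\downarrow0$ shows that ${\mathbf1}:=(1,1,\ldots)\in{\mathcal C}$.

\subsection{Characterization}\label{pert}
For a sequence $\lambda$, let $\Delta_j(\lambda)$ be the coefficient of $z^j$ in
\[
\exp\Bigg(\sum_{l\geqslant1}(\lambda_l-1)\frac{z^l}{l}\Bigg).
\]
It is a polynomial in $\lambda_1,\ldots,\lambda_j$. Multiplying (\ref{pgf}) by $1-z$ gives $p_j-p_{j-1}=p_0\,\Delta_j(\lambda)$. So if $\nu$ is universal, then by continuity no $\lambda\in{\mathcal C}$ has $\Delta_i(\lambda)<0<\Delta_j(\lambda)$ with $i<j$.

Suppose that $\nu$ is not of class $L$. By Lemma \ref{L2} there are $y>0$, $i<j$ and $c>0$ such that $\lambda:=\lambda(\nu_y)$ satisfies $\lambda_i<c<\lambda_j$. For $0<t<1/c$ the sequence $(1-ct){\mathbf1}+t\lambda$ belongs to ${\mathcal C}$, and
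\begin{equation}\label{key}
\Delta_l\big((1-ct){\mathbf1}+t\lambda\big)=\frac{t}{l}(\lambda_l-c)+O(t^2),\qquad t\downarrow0.
\end{equation}
For small $t$ this is negative at $l=i$ and positive at $l=j$. Hence $\nu$ is not universal. In combination with (\ref{suff}) and Lemma \ref{L3}, we have proved the following.

\begin{theorem}\label{T1}
{\rm(i)} Suppose that the service time has moments of all orders. Then \UF\ holds if and only if $F(\cdot)$ is DFR. If it is not, then $N(\infty)$ fails to be unimodal for some compound Poisson input with finitely many jump sizes.

{\rm(ii)} Suppose that $\Pi$ satisfies Assumption \ref{A1}. Then \UB\ holds if and only if $B(1)$ is self-decomposable.
\end{theorem}

Since $N(t)$ is distributed as the steady-state number of jobs when service times are truncated at $t$, part (i) also shows that no service-time distribution guarantees unimodality at a finite horizon. Under Assumption \ref{A1}, part (ii) identifies the inputs that do.

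\begin{remark}
Let $Y(\cdot)$ be any increasing L\'evy process, without moment assumptions. Then \emph{$Y(1)$ is self-decomposable if and only if $Y(t)+G$ is unimodal for every $t>0$ and every independent Gamma variable $G$.} The `only if' part is Yamazato's theorem. For the `if' part we may remove the drift. A Gamma variable with shape $r$ and scale $s$ has $\lambda_j=r(s/(1+s))^j$, which tends to $r$ as $s\to\infty$. Take $r=1-ct$, and apply Lemma \ref{L1} and (\ref{key}).\hfill$\Diamond$
\end{remark}

\begin{remark}
Thm.\ \ref{T1}(i) remains valid if all batch Poisson arrival streams with finite mean batch size are admitted. The counterexamples above are of this type. Conversely, $N(\infty)$ is again compound Poisson, cf.\ \cite{DP}. If $F(\cdot)$ is DFR, batches of size $m$ contribute a multiple of $\EE\,k(U_{j:m})\,1\{j\leqslant m\}$ to $\lambda_j$, where $k(\cdot)$ belongs to $\rho$ and the $U_{j:m}$ are uniform order statistics. So $\lambda_j$ is non-increasing, which implies unimodality \cite{SvH}.\hfill$\Diamond$
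\end{remark}

\section{Power-law regime}\label{PR}
We now work under the following assumption, with parameters $\alpha\in(0,1)$, $C\geqslant1$ and $\ve\in(0,1)$.

\begin{assumption}\label{A2}
The L\'evy measure $\nu$ has a density, and
\[
k(y)\leqslant\min\big\{1+\ve,\;C(x/y)^\alpha\big\}\,k(x)\qquad\mbox{for all }0<x\leqslant y.
\]
\end{assumption}

If $F(\cdot)$ has a positive density on $(0,\infty)$, then $\rho$ satisfies this assumption when
\begin{equation}\label{haz}
h(s')\leqslant\min\Big\{1+\ve,\;C\big(\bar F(s')/\bar F(s)\big)^\alpha\Big\}\,h(s)\qquad\mbox{for all }0<s\leqslant s'.
\end{equation}
The assumption is preserved under the mixtures (\ref{mix}), and under multiplication of $\nu(x)$ by $\ee^{-ux}$ with $u>0$. If $\nu$ is monotone, then the right-continuous non-increasing version of its density satisfies the inequality too, and we work with that version.

Our goal is the following \emph{claim: given $\alpha$ and $C$, there is an $\ve$ such that $X_\nu$ is unimodal for every monotone $\nu$ that satisfies Assumption \ref{A2}.} We argue by contradiction.
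\begin{itemize}
\item[$\circ$] Counterexamples with $\ve\to0$, suitably normalized, converge smoothly to a self-decomposable distribution.
\item[$\circ$] This limit has one non-degenerate critical point, which excludes a second peak in the center. A change of measure excludes one in the left tail.
\item[$\circ$] In the right tail the limit gives no information. There we derive two incompatible bounds on the probability mass between the first peak and the next critical point.
\end{itemize}

\subsection{Normalization}
Let $\nu\ne0$ be monotone and satisfy Assumption \ref{A2}. Following Pruitt \cite{P}, define
\[
Q(\vt):=\int\min\{1,\vt^2x^2\}\,\nu(x)\,\dd x,\qquad\vt>0.
\]
For $L\geqslant1$ a change of variable gives
\begin{equation}\label{scal}
Q(L\vt)=\int\min\{1,\vt^2x^2\}\,k(x/L)\,\frac{\dd x}{x}\geqslant C^{-1}L^\alpha Q(\vt).
\end{equation}
The density $\nu(\cdot)$ is a mixture of indicators of intervals $(0,r)$, and $1-(\sin x)/x\geqslant\frac17\min\{1,x^2\}$. Therefore $\int(1-\cos\vt x)\,\nu(x)\,\dd x\geqslant Q(\vt)/7$, and
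\begin{equation}\label{cf}
\big|\EE\,\ee^{{\rm i}L\vt X_\nu}\big|\leqslant\exp\big(-L^\alpha Q(\vt)/(7C)\big),\qquad L\geqslant1.
\end{equation}
So $X_\nu$ has a smooth density $f(\cdot)$ on ${\mathbb R}$ with bounded derivatives. Differentiating the Laplace transform yields the standard equation
\begin{equation}\label{conv}
xf(x)=\int_0^\infty k(y)f(x-y)\,\dd y.
\end{equation}
The support of $X_\nu$ is $[0,\infty)$ and $k(\cdot)$ is positive near $0$, so (\ref{conv}) shows that $f(x)>0$ for $x>0$.

Suppose that the claim is false. Then there are monotone $\nu_n$, satisfying Assumption \ref{A2} with $\ve_n\to0$, for which $X_n:=X_{\nu_n}$ is not unimodal. By (\ref{scal}) we can rescale $X_n$ so that $Q_n(1)=1$. Put $c_n:=\int_0^1k_n(x)\,\dd x$, and let $f_n(\cdot)$ be the density of $X_n-c_n$.

The probability measures $\omega_n(\dd x):=\min\{1,x^2\}\,\nu_n(x)\,\dd x$ are tight on $[0,\infty)$, since (\ref{scal}) gives $\omega_n((L,\infty))\leqslant Q_n(1/L)\leqslant CL^{-\alpha}$. By monotonicity, $\nu_n(x)\leqslant3/\min\{x,x^3\}$. By Helly's theorem we can thus pass to a subsequence along which $k_n(\cdot)\to k(\cdot)$ almost everywhere, and
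\[
\omega_n(\dd x)\to v\,\delta_0(\dd x)+\min\{1,x^2\}\,k(x)\,\dd x/x
\]
weakly, for some $v\geqslant0$. The limit $k(\cdot)$ is non-increasing because $\ve_n\to0$. By Assumption \ref{A2}, it either vanishes identically or satisfies $k(0+)=\infty$.

It follows that $X_n-c_n$ converges in distribution to a variable $Z$ with
\[
\log\EE\,\ee^{{\rm i}\vt Z}=-\tfrac12v\vt^2+\int_0^\infty\big(\ee^{{\rm i}\vt x}-1-{\rm i}\vt x1\{x\leqslant1\}\big)\,k(x)\,\frac{\dd x}{x}.
\]
By (\ref{cf}) and Fourier inversion, $f_n(\cdot)$ and each of its derivatives converge uniformly to the density $f(\cdot)$ of $Z$ and its derivatives. As $Z$ is self-decomposable, it is unimodal; let $a$ be a mode. The support of $Z$ is unbounded above, so $\{f>0\}=(x_0,\infty)$ for some $x_0\geqslant-\infty$.

\subsection{Analysis of the center}
We show that
\begin{equation}\label{center}
f'>0\mbox{ on }(x_0,a),\qquad f''(a)<0,\qquad f'<0\mbox{ on }(a,\infty).
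\end{equation}
The reasoning adapts the classical arguments for self-decomposable laws \cite{SY,SvH,W1}. If $k(\cdot)\equiv0$, then $Z$ is Normal and (\ref{center}) is clear. Otherwise put $\eta:=-\dd k$. This measure integrates $\min\{1,z^2\}$, and its support contains arbitrarily small positive numbers. We have
\[
\vt\frac{\dd}{\dd\vt}\log\EE\,\ee^{{\rm i}\vt Z}=-v\vt^2+\int\big(\ee^{{\rm i}\vt z}-1-{\rm i}\vt\min\{z,1\}\big)\,\eta(\dd z),
\]
which by Fourier inversion becomes
\begin{equation}\label{fwd}
xf'(x)+f(x)=-vf''(x)+\int\big(f(x)-f(x-z)-f'(x)\min\{z,1\}\big)\,\eta(\dd z).
\end{equation}

Suppose first that $f'(x)=f''(x)=0$ for some $x\in(x_0,a]$. Differentiating (\ref{fwd}) gives
\[
vf'''(x)+\int f'(x-z)\,\eta(\dd z)=0.
\]
Both terms are non-negative, as $f'\geqslant0$ to the left of $x$. Hence $f'(x-z)=0$ for each $z>0$ in the support of $\eta$. Such a point $x-z$ is a local minimum of $f'(\cdot)$, so $f''(x-z)=0$ too, and the argument can be iterated. It follows that the zeros of $f'(\cdot)$ are dense in $(x_0,x)$. Then $f(\cdot)$ is constant there, contradicting $f(x_0+)=0<f(x)$. This proves the first two parts of (\ref{center}).

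Suppose next that $f'(x)=0$ for some $x=a+m$ with $m>0$. Then $x$ is a local maximum of $f'(\cdot)$, so $f''(x)=0$. In (\ref{fwd}) the values $z\leqslant m$ give a non-positive contribution, so that
\[
f(x)\leqslant\int_{(m,\infty)}\big(f(x)-f(x-z)\big)\,\eta(\dd z).
\]
In particular, $\eta((m,\infty))\geqslant1$. For $z>m$ we have $f(x-z)\geqslant f(a-z)$, and therefore
\[
f(x)\leqslant f(x)-f(a)+\int_{(m,\infty)}\big(f(a)-f(a-z)\big)\,\eta(\dd z).
\]
By (\ref{fwd}) at $a$, the corresponding integral over $(0,\infty)$ equals $f(a)+vf''(a)\leqslant f(a)$, and $(0,m]$ contributes a positive amount to it. We arrive at $f(x)<f(x)$, and (\ref{center}) is proved.

\subsection{Analysis of the left tail}
Here we use a change of measure, as is common for densities of increasing L\'evy processes under a scaling condition; cf.\ \cite{GLT}. For $u>0$, let $\tilde f(x)$ be the probability density proportional to $\ee^{-ux}f_n(x)$. It is infinitely divisible with L\'evy density $\ee^{-ux}\nu_n(x)$, and has mean and variance
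\[
x_n(u)=\int k_n(x)\big(\ee^{-ux}-1\{x\leqslant1\}\big)\,\dd x,\qquad s^2=\int xk_n(x)\,\ee^{-ux}\,\dd x.
\]
Let $n,u\to\infty$ in any way. By Assumption \ref{A2},
\[
u^2s^2=\int xk_n(x/u)\,\ee^{-x}\,\dd x\geqslant C^{-1}u^\alpha\int xk_n(x)\,\ee^{-x}\,\dd x\to\infty,
\]
as the last integral has a positive limit.

Since $\nu_n(\cdot)$ is non-increasing, the density proportional to $x^2\ee^{-ux}\nu_n(x)$ has mean at most $3/u$. So the third cumulant of $\tilde f(\cdot)$ is at most $3s^2/u=o(s^3)$, and the standardized distribution is asymptotically Normal. From $\min\{1,x^2\}\geqslant x^2-x^3$ we also get $\tilde Q(1/s)\geqslant1-3/(us)\to1$ for the twisted L\'evy density. Hence (\ref{cf}) dominates the standardized characteristic functions, and Fourier inversion gives $s\tilde f(x_n(u))\to1/\sqrt{2\pi}$ and $s^2\tilde f'(x_n(u))\to0$. Consequently,
\[
\frac{f_n'(x_n(u))}{f_n(x_n(u))}=u+o(1/s)=u\,(1+o(1)).
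\]
Thus there is an $R$ such that $f_n'(x_n(u))>0$ whenever $n,u\geqslant R$. As $u\to\infty$, $x_n(u)$ decreases continuously to the left endpoint $-c_n$ of the support. So $f_n'>0$ on $(-c_n,x_n(R)]$. Moreover, $x_n(R)$ converges to $\EE(Z\ee^{-RZ})/\EE\,\ee^{-RZ}$, which exceeds $x_0$.

We combine this with (\ref{center}) and the uniform convergence of $f_n'(\cdot)$ and $f_n''(\cdot)$. For large $n$ there is a point $a_n\to a$ such that $f_n'>0$ on $(-c_n,a_n)$ and $f_n'<0$ immediately to the right of $a_n$. Since $X_n$ is not unimodal, $f_n'(\cdot)$ has a first zero $b_n>a_n$, and (\ref{center}) forces $b_n-a_n\to\infty$.

\subsection{Analysis of the right tail}
We divide $X_n$ by $b_n-a_n$ and drop the index $n$. From here on, $X$ is the rescaled (uncentered) variable, and $f(\cdot)$, $\nu(\cdot)$, $k(\cdot)$ and $Q(\cdot)$ refer to it. Its first two critical points in $(0,\infty)$ are denoted by $a$ and $b=a+1$.

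As $n\to\infty$ we have $X-a\to0$ in probability, and $Q(1)\to0$ by (\ref{scal}). Let $K(y):=\int_0^yk(x)\,\dd x$. Jumps larger than $1$ occur with probability at most $Q(1)$, and the sum of the other jumps has mean $K(1)$ and variance at most $Q(1)$. Hence $a-K(1)\to0$. We take $n$ so large that
\[
|a-K(1)|\leqslant\tfrac18,\qquad Q(1)\leqslant\tfrac1{32},
\]
and put $M:=b-K(1)\geqslant\frac78$, $\kappa:=k(1)$ and $p:=\PP(X\leqslant b)$.

We first bound the left tail. Integrating (\ref{conv}) gives
\begin{equation}\label{trunc}
\EE(X;X\leqslant x)=\int_0^\infty k(y)\,\PP(X\leqslant x-y)\,\dd y.
\end{equation}
For $x\leqslant a$ we have $\PP(X\leqslant x-y)\geqslant\PP(X\leqslant x)-yf(x)$. Keeping only $y\leqslant1$ in (\ref{trunc}), we find
\[
\EE(K(1)-X;X\leqslant x)\leqslant Q(1)f(x).
\]
For $x\leqslant a-\frac14$ this implies $\PP(X\leqslant x)\leqslant8Q(1)f(x)\leqslant\frac14f(x)$. Therefore
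\begin{equation}\label{left}
\PP(X\leqslant x)\leqslant\tfrac14f(x)+\PP(X\leqslant x-\tfrac14)\leqslant\tfrac12f(x)\qquad\mbox{for all }x\leqslant a.
\end{equation}
Now apply (\ref{trunc}) at $x=b$. For $y\geqslant1$ use $k(y)\leqslant2\kappa$ and (\ref{left}), to obtain
\begin{equation}\label{mean}
\EE(b-X;X\leqslant b)\geqslant Mp-2\kappa\int_{-\infty}^a\PP(X\leqslant x)\,\dd x\geqslant Mp-\kappa.
\end{equation}

Next we compare $\nu(\cdot)$ with a constant. For $y>0$ define
\[
g(y):=f'(b-y),\qquad D(y):=\kappa y-k(y)=y\,\big(\nu(1)-\nu(y)\big).
\]
Both functions are non-positive on $(0,1)$ and non-negative on $(1,\infty)$, so
\[
J:=\int_0^\infty D(y)g(y)\,\dd y\geqslant0.
\]
Note that $\int_y^\infty g(x)\,\dd x=f(b-y)$, that $\int_0^\infty yg(y)\,\dd y=p$, and that $\frac12\int_0^\infty y^2g(y)\,\dd y=\EE(b-X;X\leqslant b)$.
\begin{itemize}
\item[$\circ$] \emph{Upper bound on $J$.} Differentiating (\ref{conv}) at $b$, where $f'(b)=0$, yields
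\begin{equation}\label{first}
f(b)=\int_0^\infty k(y)g(y)\,\dd y=\kappa p-J.
\end{equation}
In particular, $0<f(b)\leqslant\kappa$. Equation (\ref{conv}) itself reads $bf(b)=\int_0^\infty K(y)g(y)\,\dd y$. Since $K(y)-K(1)=\frac12\kappa(y^2-1)-\int_1^yD(x)\,\dd x$, it can be rewritten as
\begin{equation}\label{second}
Mf(b)=\kappa\,\EE(b-X;X\leqslant b)-\tfrac12\kappa f(b)-\int_0^\infty g(y)\int_1^yD(x)\,\dd x\,\dd y.
\end{equation}
In the double integral, the range $y<1$ gives a non-positive contribution. The range $y>1$ contributes
\[
\int_1^\infty D(x)f(b-x)\,\dd x\leqslant\tfrac12\int_1^\infty D(x)g(x)\,\dd x\leqslant\tfrac12J.
\]
Indeed, $D(\cdot)$ is non-negative and non-decreasing on $(1,\infty)$, hence a mixture of indicators of half-lines, and for such an indicator the first inequality is (\ref{left}). Inserting this bound, (\ref{mean}) and (\ref{first}) into (\ref{second}) gives
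\[
M\kappa p-MJ\geqslant M\kappa p-\tfrac32\kappa^2-\tfrac12J.
\]
As $M\geqslant\frac78$, we conclude that $J\leqslant4\kappa^2$.

\item[$\circ$] \emph{Lower bound on $J$.} For $y<1$, Assumption \ref{A2} gives $k(y)\geqslant(1-\ve)\kappa$, so that $|D(y)|\geqslant\kappa(1-\ve-y)$. Hence
\begin{align*}
J&\geqslant\kappa\int_0^{1-\ve}(1-\ve-y)\,|g(y)|\,\dd y=\kappa\int_0^{1-\ve}\big(f(b-y)-f(b)\big)\,\dd y\\
&\geqslant\kappa\,\big(\PP(a+\ve<X<b)-\kappa\big).
\end{align*}
\end{itemize}
Since $\kappa>0$, the two bounds together give
\begin{equation}\label{five}
\PP(a+\ve<X<b)\leqslant5\kappa.
\end{equation}

On the other hand, fix $\delta:=\frac12\ee^{-6}$. The number of jumps of $X$ with size in $(\delta,\frac12)$ is Poisson with mean $\Lambda:=\int_\delta^{1/2}k(y)\,\dd y/y$, where
\[
6(1-\ve)\kappa\leqslant\Lambda\leqslant Q(1)/\delta^2\to0.
\]
The sum $X'$ of the other jumps is independent of these, and $X'-a\to0$ in probability. Once $\ve<\delta/2$, considering exactly one jump in $(\delta,\frac12)$ shows that
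\[
\PP(a+\ve<X<b)\geqslant\Lambda\ee^{-\Lambda}\,\PP(|X'-a|<\delta/2)\geqslant(6-o(1))\,\kappa.
\]
This contradicts (\ref{five}), and the claim is proved.

\subsection{Characterization}
If one of $\rho$ and $\Pi$ is monotone and satisfies Assumption \ref{A2}, then by (\ref{mix}) so does $\Pi\circledast\rho$. The claim and Lemma \ref{L1} then show that the number of jobs is unimodal. Lemmas \ref{L1} and \ref{L3} supply the converse implications, and we obtain the counterpart of Thm.\ \ref{T1}.

\begin{theorem}\label{T2}
For all $\alpha\in(0,1)$ and $C\geqslant1$ there is an $\ve=\ve(\alpha,C)\in(0,1)$ such that the following statements hold.

{\rm(i)} Suppose that $F(\cdot)$ has a positive density on $(0,\infty)$ and satisfies {\rm(\ref{haz})}. Then \UF\ holds if and only if this density has a non-increasing version.

{\rm(ii)} Suppose that $\Pi$ satisfies Assumption \ref{A2}. Then \UB\ holds if and only if $\Pi$ is monotone.

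{\rm(iii)} Suppose that the L\'evy measure of an increasing L\'evy process satisfies Assumption \ref{A2}. Then the process is unimodal at all times if and only if its L\'evy measure is monotone.
\end{theorem}

\begin{remark}
Let $F_0(\cdot)$ be any DFR distribution whose density is regularly varying with index $-1-\gamma$, where $\gamma>1$, and let $\alpha<1/\gamma$. Then $h_0(\cdot)\bar F_0(\cdot)^{-\alpha}$ is regularly varying with negative index. By Potter's bounds, $F_0(\cdot)$ satisfies (\ref{haz}) for some $C$ and all $\ve$. So Thm.\ \ref{T2}(i) applies to every distribution whose failure rate, compared at equal quantiles, is within a factor sufficiently close to $1$ of that of $F_0(\cdot)$.\hfill$\Diamond$
\end{remark}

\section{Examples}\label{EX}
We start from the examples in \cite{HM}. The Gamma input used there has $k(x)=r\ee^{-\mu x}$, so by (\ref{suff}) the scaled number of jobs is unimodal for all service times and all scalings. The exponential and power-law service times used there are DFR, so they have property \UF. Half-normal and uniform service times pass the necessary condition of a non-increasing density, but by Thm.\ \ref{T1} they do not have this property.

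\subsection{One rise of the failure rate, two tails}
For $\theta\in[\frac12,1)$ and $\alpha\in(0,1)$, let
\[
\bar F(s)=\begin{cases}1-s,&0\leqslant s\leqslant1-\theta,\\[1mm]
\theta\,\big(1+\alpha(s-1+\theta)/\theta\big)^{-1/\alpha},&s>1-\theta.\end{cases}
\]
For $\alpha=0$ we take the limit, which has an exponential tail. In all cases the density is non-increasing, while the failure rate rises from $1$ to $1/\theta$ on $[0,1-\theta]$. The measure $\rho$ has $k(x)=\theta^{1+\alpha}x^{-\alpha}$ on $(0,\theta)$ and $k(x)=x$ on $[\theta,1)$.
\begin{itemize}
\item[$\circ$] \emph{Exponential tail.} For $\alpha=0$, property \UF\ fails for every $\theta$, and a single jump size suffices to see this. By (\ref{conv}), which also holds in this case, the density of $X:=X_{t\rho}$ satisfies
\[
xf'(x)=(t\theta-1)f(x)+t\,\PP(X\leqslant x-\theta),\qquad0<x<1.
\]
For $t=1/\theta$ it is constant on $(0,\theta)$ and strictly increasing on $(\theta,1)$. For slightly smaller $t$ it strictly decreases on $(0,\theta)$ and, by continuity in $t$, still rises afterwards. By Lemma \ref{L1}, $A(\psi X)$ is not unimodal for some $\psi$.
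\item[$\circ$] \emph{Power-law tail.} For $\alpha>0$, condition (\ref{haz}) holds with $C=4$ and $1+\ve=1/\theta$. So \UF\ holds if $\theta$ is close enough to $1$, although $F(\cdot)$ is not DFR. In particular, no fixed number of finite moments suffices in Thm.\ \ref{T1}(i). The same theorem shows that \UF\ is lost as soon as the tail is replaced by an exponential one, however far out this is done.
\item[$\circ$] \emph{Intermediate case.} Fix $\theta$. For a compound Poisson input with finitely many jump sizes, the $\lambda_j$ are continuous as $\alpha\downarrow0$. Hence the failure of \UF\ at $\alpha=0$ persists for small $\alpha>0$. The restriction on $\ve$ in Thm.\ \ref{T2} therefore cannot be dropped, and necessarily $\ve(\alpha,4)\to0$ as $\alpha\downarrow0$.
\end{itemize}

\subsection{Gamma and tempered stable inputs}
Let $\Pi$ have density $x^{-1-\alpha}\ee^{-\mu x}q(x)$, with $\mu>0$ and $1\leqslant q(\cdot)\leqslant1+\ve$.

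For $\alpha\in(0,1)$, which includes perturbations of the inverse Gaussian process, Assumption \ref{A2} holds with $C=2$. So for $\ve\leqslant\ve(\alpha,2)$, property \UB\ is equivalent to monotonicity of $\Pi$. By Thm.\ \ref{T2}(iii) the same criterion decides whether the process itself is unimodal at all times, also in the stable case $\mu=0$.

For $\alpha=0$ we have a perturbed Gamma process, and by Thm.\ \ref{T1}(ii) property \UB\ is equivalent to $\ee^{-\mu x}q(x)$ having a non-increasing version.

To see the difference, choose $q(\cdot)$ continuous, such that the L\'evy density is constant on a short interval and $q(\cdot)$ is constant on either side of it. For $\alpha>0$ and a sufficiently short interval, the number of jobs stays unimodal for all service times and all scalings. For $\alpha=0$ it does not, however short the interval.

\end{document}
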